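\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\At}{\tilde{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Zlin}{\mathcal{Z}_{\mathrm{lin}}}
\newcommand{\ce}{l_{\mathrm{ce}}}
\DeclareMathOperator{\image}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\relu}{relu}

\title{Relating graph encoders to linear models by a reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear encoders often embed a graph as well as nonlinear ones do. A theorem of Klepper and von Luxburg gives conditions under which this must happen in training: if the loss is orthogonally invariant and the embedding dimension does not exceed the rank of the diffusion matrix, then a linear encoder matches the loss of any other encoder. Their argument aligns two orthonormal bases. We prove the theorem in one paragraph, from a minimal choice and one reflection. The proof needs no auxiliary lemma, no orthonormal basis and no matrix factorization. We also clarify the scope of the theorem: the invariance must act on the nodes, and for the usual cross-entropy loss the conclusion can fail.
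\end{abstract}

\section{Introduction}
A graph auto-encoder assigns a short vector to every node of a graph and tries to read the edges off these vectors. In the model of \citet{KW}, the vectors are computed by a graph convolutional network. \citet{SHV} replaced this network by a single linear map and obtained competitive results on many data sets, and \citet{Wu} reported a similar effect for node classification.

\citet{KvL} studied the phenomenon theoretically. Their main result, the Minimal Loss theorem, says that under a rank condition and an invariance condition no encoder has a smaller training loss than the linear one. They first prove a lemma that rotates one column space over another by matching orthonormal bases, and then apply the invariance. This is the only earlier proof of the theorem that we know. Is it necessary to construct the rotation? We show that it is enough to exchange two unit vectors.

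The tool for the exchange is classical. It is the reflection that \citet{Hou} used to triangularize matrices, and gaining one dimension per reflection is a familiar idea from the proofs of the Cartan--Dieudonn\'e and Witt theorems (see \citealp{Art}). We borrow this idea but use none of these results.\par\smallskip

{\bf Contributions:} (1) We give a direct proof of the Minimal Loss theorem at full strength, which uses only a dimension count and the formula for a reflection. (2) Independently of this proof, we show that the theorem does not extend to the cross-entropy loss.

\section{Preliminaries}
We use the setting of \citet{KvL}. The graph is undirected and connected, and has $n$ nodes, each with a self-loop. Its adjacency matrix is $A\in\{0,1\}^{n\times n}$, its diagonal degree matrix is $D$, and its diffusion matrix is $\At=D^{-1/2}AD^{-1/2}$. The node features form a matrix $X\in\R^{n\times g}$. We write $\image(M)$ for the column space of a matrix $M$.\par\smallskip

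{\bf Encoders.} An embedding is a matrix $Z\in\R^{n\times d}$, whose row $z_u$ represents node $u$. An encoder is an arbitrary map $f$ that produces an embedding from the graph and a parameter $\theta\in\Theta$. The solution spaces of $f$ and of the linear encoder are
\[
\mathcal{Z}_f=\{f(\At,X;\theta)\mid\theta\in\Theta\},
\qquad
\Zlin=\{\At W\mid W\in\R^{n\times d}\}.
\]
Thus an embedding belongs to $\Zlin$ exactly when its columns lie in $\image(\At)$.\par\smallskip

{\bf Losses.} A loss is any function $l:\R^{n\times d}\to\R$. It may depend on the graph, and it need not be continuous or have a minimum.

\section{Linear encoders attain every value of an invariant loss}\label{sec:main}
The theorem rests on two assumptions.

\begin{assumption}\label{ass:rank}
$\rank(\At)\geq d$.
\end{assumption}

\begin{assumption}\label{ass:inv}
$l(RZ)=l(Z)$ for all $Z\in\R^{n\times d}$ and all orthogonal $R\in\R^{n\times n}$.
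\end{assumption}

\noindent
$\bullet$ These are Assumptions 2 and 3 of \citet{KvL}.\\
$\bullet$ Their remaining assumption, $n>g$, is not needed.\par\smallskip

The idea is to confine an embedding of the given loss to as small a space around $\image(\At)$ as possible. If that space still has a spare direction, a reflection removes it.

\begin{theorem}[Minimal Loss; \citealp{KvL}]\label{th:main}
Under Assumptions~\ref{ass:rank} and~\ref{ass:inv}, for every $Z\in\R^{n\times d}$ there is a $W\in\R^{n\times d}$ with $l(\At W)=l(Z)$. In particular, for every encoder $f$,
\[
\inf_{Z\in\Zlin}l(Z)\;\leq\;\inf_{Z\in\mathcal{Z}_f}l(Z).
\]
\end{theorem}

\begin{proof}
Among all embeddings $Y$ with $l(Y)=l(Z)$, choose one for which $U=\image(\At)+\image(Y)$ has the least dimension. If $U=\image(\At)$, then $Y\in\Zlin$ and we are done. Otherwise $\dim U>\rank(\At)\geq d\geq\rank(Y)$, so $U$ contains unit vectors $a\perp\image(\At)$ and $b\perp\image(Y)$. Choose the sign of $b$ so that $w=b-a\neq0$. The reflection
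\[
R=I-2\,\frac{ww^\T}{w^\T w}
\]
is orthogonal, so $l(RY)=l(Z)$, and it sends $b$ to $a$, because $w^\T w=2w^\T b$. The columns of $RY$ lie in $U$, since $w\in U$, and they are orthogonal to $Rb=a$. Hence $\image(\At)+\image(RY)\subseteq U\cap a^\perp\subsetneq U$, contradicting the choice of $Y$.
\end{proof}

{\bf What the proof uses.} Two elementary facts enter. The vectors $a$ and $b$ exist because a homogeneous linear system with fewer equations than unknowns has a nonzero solution. The matrix $R=I-2P$ is orthogonal because $P=ww^\T/w^\T w$ satisfies $P^\T=P=P^2$.\par\smallskip

{\bf Comparison with the earlier proof.} In its shortest complete form, the earlier argument constructs orthonormal bases of $\image(Z)$ and $\image(\At)$, extends both to orthonormal bases of $\R^n$, and checks that the change of basis is orthogonal and carries one column space over the other.\footnote{The matrix displayed in the appendix of the preprint has a middle factor of rank $d$, so it is not orthogonal when $d<n$. Completing both bases and deleting that factor repairs it. We compare with the repaired argument.} This is already elementary, but it depends on Gram--Schmidt orthonormalization and basis completion. One can shorten its wording by quoting the QR, singular value or polar decomposition, which moves the same construction into the quoted result. The proof above does without the construction. It handles two vectors instead of two bases, and its only induction is the minimal choice in the first sentence. As it keeps track only of the value of the loss, it never has to assemble the transformation from $Z$ to $\At W$.\par\smallskip

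{\bf Features and low-rank embeddings.} We used no property of $\At$ other than its rank. So the proof applies unchanged to the linear encoder with features, $Z=\At XW$, whenever $\rank(\At X)\geq d$. We may also let $Y$ range only over the matrices $QZ$ with $Q$ orthogonal. Then $\rank(Y)=\rank(Z)$, and the condition $\rank(\At)\geq\rank(Z)$ suffices. This recovers the rotation lemma of \citet{KvL} as well.

\section{The role of the invariance assumption}\label{sec:scope}
This section concerns the scope of Theorem~\ref{th:main} and is not needed for its proof. Graph auto-encoders are usually trained with the cross-entropy of the inner product decoder,
\[
\ce(Z)=\sum_{u,v}\log\bigl(1+\exp(-s_{uv}\langle z_u,z_v\rangle)\bigr),
\qquad s_{uv}=2A_{uv}-1 .
\]
This loss is invariant under $Z\mapsto ZQ$ for orthogonal $Q\in\R^{d\times d}$, which mixes the latent coordinates. Assumption~\ref{ass:inv} asks for invariance under $Z\mapsto RZ$, which mixes the nodes. Contrary to a remark in the preprint of \citet{KvL}, $\ce$ does not have this property. For two adjacent nodes and $d=1$, the embeddings $(1,1)^\T$ and $(1,-1)^\T$ differ by a reflection and have different losses.

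One might hope that another argument proves the theorem under invariance in the latent coordinates alone. This is impossible.

\begin{proposition}[The theorem does not extend to the cross-entropy]\label{prop:ce}
For every $d\geq7$ there is a connected graph with $\rank(\At)\geq d$ such that
\[
\inf_{Z\in\R^{n\times d}}\ce(Z)=0
\qquad\text{and}\qquad
\inf_{Z\in\Zlin}\ce(Z)\geq\log2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. On such a graph, the encoder $f(\At,X;\theta)=\theta$ with $\Theta=\R^{n\times d}$ beats the linear encoder.\par\smallskip

{\bf Relu encoders are not affected.} The corollary of \citet{KvL} on relu encoders holds for every loss. As they observe, the output $\At\relu(\At XW^{(0)})W^{(1)}$ has $\At$ as its left factor, so it already belongs to $\Zlin$.

\section{Conclusion}
The Minimal Loss theorem follows from a single observation: if an embedding is not linear, a reflection lowers the dimension of the space that it spans together with $\At$, and an invariant loss does not notice the change. The argument shows where each hypothesis enters. The rank condition supplies the vector to be reflected, and invariance over the nodes keeps the loss fixed. Invariance over the latent coordinates cannot take its place.

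\appendix
\section{Proof of Proposition~\ref{prop:ce}}\label{app:proofs}
Call an embedding $Z$ \emph{exact} if $s_{uv}\langle z_u,z_v\rangle>0$ for all nodes $u,v$. If $Z$ is exact, then $\ce(\lambda Z)\to0$ as $\lambda\to\infty$. If it is not, then some summand of $\ce(Z)$ is at least $\log2$, and all the others are positive. It therefore suffices to find a graph that has an exact embedding, but none in $\Zlin$.\par\smallskip

{\bf The graph.} Let $k=2\cdot9^d+1$. The nodes are the numbers $1,\dots,k$ and the sets $S\subseteq\{1,\dots,k\}$ with $|S|\leq2$, including $\emptyset$. The numbers form a clique and the sets form a clique, both with self-loops. A set $S$ is adjacent to a number $j$ if and only if $j\in S$. The graph is connected. The block of $A$ between singletons and numbers is an identity matrix, so $\rank(\At)=\rank(A)\geq k\geq d$.\par\smallskip

{\bf There is an exact embedding.} We encode signs by polynomials, as in \citet{AFR} and \citet{CMST}. Let $c_S\in\R^5$ list the coefficients of $1,x,\dots,x^4$ in
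\[
q_S(x)=-\prod_{i\in S}\Bigl((x-i)^2-\tfrac12\Bigr).
\]
For an integer $j$, the value $q_S(j)$ is positive if $j\in S$ and negative otherwise. Put
\[
z_S=(c_S,\,C,\,0),\qquad z_j=(1,\,j,\,j^2,\,j^3,\,j^4,\,0,\,C),
\]
padded with zeros to length $d$. Then $\langle z_S,z_j\rangle=q_S(j)$, and for large $C$ all inner products within each clique are positive. So this embedding is exact.\par\smallskip

{\bf No linear embedding is exact.} Suppose that $\At W$ is exact. Scaling rows by positive numbers preserves exactness, so $Y=D^{1/2}\At W=A(D^{-1/2}W)$ is exact too. For $i\neq i'$, the rows of $A$ indexed by $\{i,i'\}$ and $\emptyset$ have the same sum as those indexed by $\{i\}$ and $\{i'\}$. The rows of $Y$ inherit this relation. Setting
\[
t_j=-\langle y_\emptyset,y_j\rangle,\qquad
m_{ij}=\langle y_{\{i\}}-y_\emptyset,\;y_j\rangle,
\]
we therefore have $\langle y_S,y_j\rangle=\sum_{i\in S}m_{ij}-t_j$ for every set node $S$. For distinct $i,i',j$, exactness at $S=\emptyset,\{j\},\{i\},\{i,j\},\{i,i'\}$ gives, in this order,
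\begin{equation}\label{eq:signs}
t_j>0,\qquad m_{jj}>t_j,\qquad m_{ij}<t_j,\qquad m_{ij}+m_{jj}>t_j,\qquad m_{ij}+m_{i'j}<t_j .
\end{equation}
The first four inequalities show that $m_{jj}>0$ and $|m_{ij}|\leq m_{jj}$. Hence the vectors $p_i=(m_{ij}/m_{jj})_{j=1}^k\in\R^k$ have maximum norm at most $1$. They are the images of the vectors $y_{\{i\}}-y_\emptyset\in\R^d$ under one linear map, so they span a space $E$ of dimension at most $d$.

In the maximum norm, the unit ball of $E$ is covered by at most $9^d$ closed balls of radius $1/4$. This is the standard volume argument: for any set of points in the unit ball with pairwise distances greater than $1/4$, the balls of radius $1/8$ around them are disjoint and lie in the ball of radius $9/8$. So the set has at most $9^d$ points, and a maximal such set provides the centres.

Since $k>2\cdot9^d$, one of these balls contains $p_i$, $p_{i'}$ and $p_j$ for three distinct indices. The $j$-th coordinate of $p_j$ is $1$, so the $j$-th coordinates of $p_i$ and $p_{i'}$ are at least $1/2$. Thus $m_{ij}+m_{i'j}\geq m_{jj}>t_j$, which contradicts the last inequality in~\eqref{eq:signs}. \hfill$\Box$

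\end{document}
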